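# Sharp Robustness of the k-means SDP for Partial Recovery of Subgaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Peng–Wei relaxation of $k$-means on a subgaussian mixture when an adversary, who sees the sample, moves $\epsilon_0N$ points by at most $R_0$ each. We bound the error of the solution by the sum of three explicit terms. For spherical Gaussians the bound holds in every dimension, and for equal clusters at comparable distances we show that all three terms are necessary, including the constants in their exponents. When few points are moved, we also find the radius at which the relaxation breaks down. In moderate dimension it is given by $\Delta_{\min}^2=2k\epsilon_0R_0^2$.

## 1 Introduction

The $k$-means problem asks for a partition of $N$ points in $\mathbb R^m$ into $k$ groups with the least total squared distance to the group means. Peng and Wei [PW07] relaxed it to a semidefinite program (SDP). Mixon, Villar and Ward [MVW16], adapting a method of Guédon and Vershynin [GV15], showed that on a well-separated subgaussian mixture the SDP solution is close to the matrix of the planted partition.

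For uncorrupted data much more is now known. Giraud and Verzelen [GV19], and Fei and Chen [FC18] for a related SDP, proved that the error decays exponentially in the signal-to-noise ratio. X. Chen and Yang [CY21] found the exact recovery threshold for spherical Gaussians. J. Chen and Yang [CY26] recently obtained the sharp partial recovery exponent for spherical Gaussians with comparable center distances.

How much of this survives when an adversary moves some of the points?

S. Chen [Che16] asked this question for $\epsilon_0N$ moves of length at most $R_0$. The main theorem there asserts a squared Frobenius error of at most $\epsilon$ when $N\gtrsim m$ and
$$\Delta_{\min}^2\ge \frac C\epsilon k\alpha(\epsilon_0R_0+k\sigma^2).$$
Here $\Delta_{\min}$ is the least center distance, $\sigma$ is the noise level, and $\alpha$ is the ratio of the largest to the smallest cluster size.

This condition needs a correction. Take two noiseless clusters and move $\epsilon_0N$ points from one center to the other. The SDP returns the altered partition, yet the condition holds for any $\epsilon$ once $R_0=\Delta_{\min}$ is large. We prove a corrected version, with $R_0^2$ in place of $R_0$ and, for $\epsilon\le1$, one factor of $k$ fewer in the noise term.

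Other work on robustness changes the adversary or the algorithm. Awasthi and Vijayaraghavan [AV17] and Fei and Chen [FC18] treat monotone adversaries. Outliers are handled by kernel methods or medians in [YS16, SSH19, JYK23]. Bounded perturbations of all points are studied for Lloyd-type methods in [ACCV19, PSB+23]. To our knowledge, the worst-case error of the Peng–Wei SDP in the model of [Che16] has not been determined.

Our main theorem goes well beyond the corrected bound. Consider equal clusters, $m\le N$, $\Delta_{\min}^2\gg k\sigma^2$ and small $k\epsilon_0$. Put $\rho=\Delta_{\min}/2$ and $\theta=2k\epsilon_0R_0^2/\Delta_{\min}^2$. There are three regimes:

- For $R_0<\rho$, the error is at most about $e^{-(\rho-R_0)^2/2\sigma^2}$, plus a term proportional to $m/N$.
- For $R_0>\rho$ and $\theta<1$, the error is about $k\epsilon_0+e^{-(1-\theta)^2\rho^2/2\sigma^2}$. The first term does not grow with $R_0$. The second shows that even one distant point can change the error exponent.
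- For $\theta>1$, the adversary can force a constant error.

The theorem also allows every point to be moved. For comparable cluster sizes, the SDP then tolerates moves of length a constant times $\Delta_{\min}$, with a constant independent of $k$.

## 2 Preliminary: The Relaxation and the Corruption Model

Let $V_1,\dots,V_k$ partition $[N]$, with $k\ge2$, and write $z_i=a$ for $i\in V_a$. Put $n_a=|V_a|$, $n=\min_an_a$ and $\alpha=n_{\max}/n$. The clean points are $x_i=\gamma_{z_i}+r_i\in\mathbb R^m$. The $r_i$ are independent and $\sigma$-subgaussian, meaning that $\mathbb Ee^{\langle u,r_i\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The mixture is *spherical* if $r_i\sim\mathcal N(0,\sigma^2I_m)$. Put $\Delta_{ab}=\|\gamma_a-\gamma_b\|$, $\Delta=\Delta_{\min}$ and $K=\Delta_{\max}/\Delta$. For matrices, $\|\cdot\|$ is the operator norm.

Let $q=\epsilon_0N$ be an integer. A *$(q,R_0)$-corruption* replaces $x_i$ by $x_i'=x_i+h_i$, where $\|h_i\|\le R_0$ and $h_i=0$ outside a set $S$ of at most $q$ indices. It may depend on the sample and on all parameters.

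We study the first two steps of the procedure in [MVW16].

**Step 1: Approximation.** With $D'_{ij}=\|x_i'-x_j'\|^2$, let $X_{D'}$ be any solution of
$$\begin{array}{ll}\text{minimize}&J(X):=\tfrac12\operatorname{Tr}(D'X)\\ \text{subject to}&\operatorname{Tr}X=k,\quad X1=1,\quad X\ge0,\quad X\succeq0.\end{array}$$
The target is $X_R=\sum_a1_a1_a^T/n_a$, where $1_a$ is the indicator of $V_a$.

**Step 2: Denoising.** Replace $x_i'$ by $c_i'=\sum_j(X_{D'})_{ij}x_j'$.

Our bounds use the quantities $q_*=\min\{q,n_{\max}\}$ and
$$\delta=\frac qn,\qquad \Lambda=\frac{n\Delta^2}2,\qquad \rho=\frac{\Delta^2}{2\sqrt{\Delta^2+2\sigma^2m/n}},\qquad \theta=\frac{q_*R_0^2+2\sigma R_0\sqrt{q_*m}}{\Lambda}.$$
The length $\rho$ is the effective margin known from uncorrupted mixtures [Nda22, CY21, CY26]. We call $\theta$ the *load*. It compares the gain from giving the moved points their own cluster with the cost $\Lambda$ of merging two clusters.

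We use two standard concentration results.

**Proposition 2.1** ([HKZ12, Theorem 2.1]). *If $Y\in\mathbb R^t$ is $\sigma$-subgaussian, then $\|Y\|\le\sigma(\sqrt t+\sqrt{2x})$ with probability at least $1-e^{-x}$.*

**Proposition 2.2** ([Ver12, Corollary 5.35]). *With probability at least $1-2e^{-x^2/2}$, all singular values of an $N\times m$ matrix with independent $\mathcal N(0,\sigma^2)$ entries lie within $\sigma(\sqrt N+x)$ of $\sigma\sqrt m$.*

## 3 Sharp Robustness of the SDP

**Step 1: Approximation.** Define
$$\mathcal E(y)=e^{-(1-\theta)^2y^2/2\sigma^2}+\min\Big\{\delta,\ e^{-(y-R_0)_+^2/2\sigma^2}\Big\}+\delta\min\{1,\delta\}\frac{R_0^2\sigma^2m}{n\Delta^4}.$$
Given $\eta$, write $\mathcal E_\pm=\mathcal E((1\pm\eta)\rho)$. For a small constant $\kappa$, our condition on the mixture is
$$\rho^2\ge\frac{\sigma^2N}{\kappa n},\quad\text{and either the mixture is spherical or }\sigma^2m\le\kappa n\Delta^2.\tag{1}$$
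Our condition on the corruption is
$$\theta\le1-\eta\quad\text{and}\quad\min\{\theta,\delta\}\le\kappa.\tag{2}$$

**Theorem 3.1.** *Fix $\eta\in(0,1/2]$. There are $\kappa,C>0$, depending only on $\eta$, with the following property. Assume (1) and let $1\le L\le N$. With probability at least $1-Ce^{-L}$, the following hold simultaneously for all $(q,R_0)$, all $(q,R_0)$-corruptions and all minimizers.*

*(a) If (2) holds, then*
$$\|X_{D'}-X_R\|_F^2\le C\,\mathcal U,\qquad \mathcal U:=\mathcal E_-+(1+\delta)\frac{\sigma^2L}{n\rho^2}.$$
*If moreover $C\,\mathcal U<1/n$, then $X_{D'}=X_R$.*

*(b) Whether or not (2) holds,*
$$\|X_{D'}-X_R\|_F^2\le C\Big(e^{-(1-\eta)^2\rho^2/2\sigma^2}+\frac{qR_0^2+\sigma^2L}{n\rho^2}\Big).$$

Take $\eta=1/2$ and $L=N$ in (b), and use $N/n\le k\alpha$. For $m\le N$, the error is then at most $\epsilon$ with probability $1-Ce^{-N}$ whenever
$$\Delta^2\ge\frac C\epsilon k\alpha\big(\epsilon_0R_0^2+\sigma^2\max\{1,\epsilon\}\big).$$
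Indeed, this condition implies (1) and $\rho\ge\Delta/3$. It is the corrected form of [Che16, Theorem 3.1] announced above.

The next theorem shows that part (a) is sharp.

**Theorem 3.2.** *Fix $\eta\in(0,1/2]$. There are $\kappa,c,C>0$, depending only on $\eta$, with the following property. Suppose that the mixture is spherical and satisfies (1), that all clusters have size $n\ge C$, and that $K\le2$. Fix $(q,R_0)$. With probability at least $0.9$ there is a $(q,R_0)$-corruption for which every minimizer satisfies:*

*(a) $\|X_{D'}-X_R\|_F^2\ge c\,\mathcal E_+^2/\mathcal E_-$, if (2) holds and $n\mathcal E_+\ge C(1+\delta)$;*

*(b) $\|X_{D'}-X_R\|_F^2\ge\eta^2/25$, if $\delta\le\kappa$ and $\theta\ge1+\eta$, or if $\theta\ge C$.*

For constant $L$, the bounds in the two parts (a) differ by a factor $O((\mathcal E_-/\mathcal E_+)^2)$. This is always $O(e^{4\eta\rho^2/\sigma^2})$, so both exponents are sharp as $\eta\to0$. It is $O(1)$ when the third term dominates $\mathcal E_-$, or when $R_0\ge(1+\eta)\rho$ and the second term does.

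*Conventions.* Put $\zeta=\eta^2/100$. In the proofs, $c,C$ depend only on $\eta$. We write $o(1)$ for a quantity bounded in absolute value by a function of $(\eta,\kappa)$ that tends to $0$ with $\kappa$. We choose $\kappa$ small at the end.

The identity $n\rho^2=\Lambda^2/(2\Lambda+2\sigma^2m)$ and (1) give
$$\sigma^2(N+\sqrt{Nm})=o(\Lambda),\qquad \sigma^2k\le\sigma^2N/n=o(\rho^2).$$
Since $q_*R_0^2\le\theta\Lambda$ and $q_*R_0^2\sigma^2m\le\theta^2\Lambda^2/4$, the same identity gives
$$q_*R_0^2\le3\theta n\rho^2\qquad\text{if }\theta\le2.\tag{3}$$
Under (2) we also have
$$R_0\le2\rho\ \Rightarrow\ \theta=o(1),\qquad\qquad R_0>\zeta\rho\ \Rightarrow\ \delta=o(1).\tag{4}$$
For the first implication, $\delta\le\kappa$ gives $qR_0^2\le4\kappa n\rho^2$, and we use the identity again. For the second, $\theta\le\kappa$ and (3) give $q_*=o(n)$, so $q=q_*$.

Let $\tilde\gamma_a=\gamma_a+\bar r_a$ be the centroid of the clean cluster $V_a$, and put $g_i=x_i-\tilde\gamma_{z_i}$. Let $A,Z,G,H$ have rows $x_i,r_i,g_i,h_i$. With $P=I-X_R$ we have $G=PZ$. Put $\ell_{ab}=\|\tilde\gamma_a-\tilde\gamma_b\|$, $\beta_{ab}=1/n_a+1/n_b$ for $a\ne b$, and $\beta_{aa}=0$. Finally, let $\xi_i=\max_f|\langle g_i,f\rangle|$, where $f$ ranges over the *test vectors*
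$$\frac{2\rho}{\Delta\Delta_{ab}}(\tilde\gamma_b-\tilde\gamma_a),\qquad\frac{2\rho}{\Delta^2}(\bar r_b-\bar r_a)\qquad(a\ne b).$$

The first lemma contains all the probability needed for Theorem 3.1. Part (iii) uses order statistics, as in [FC18, GV19]. Part (iv) adapts a counting argument of [AV17].

**Lemma 3.3.** *Assume (1). There is $\nu\ge0$ with $\sigma^2m-o(\Lambda)\le\nu\le\sigma^2m$ such that the following hold with probability at least $1-Ce^{-L}$.*

*(i) $AA^T\succeq\nu I$ and $\|G\|^2\le\|Z\|^2\le\nu+o(\Lambda)$.*

*(ii) $d_{ab}:=\ell_{ab}^2-\nu\beta_{ab}=(1+o(1))\Delta_{ab}^2$, and $2\ell_{ab}\le(1+o(1))\Delta\Delta_{ab}/\rho$.*

*(iii) For all $0\le y\le\rho$,*
$$\sum_{i:\ \xi_i>y+\zeta\rho}(1+\xi_i^2/\rho^2)\le C\big(ne^{-y^2/2\sigma^2}+\sigma^2L/\rho^2\big).$$
*In particular, only $o(n)$ indices have $\xi_i>2\zeta\rho$.*

*(iv) For all $v$ with $\|v\|\le c\rho$,*
$$Q(v):=\sum_{i:\ |\langle g_i,v\rangle|>\zeta\Delta^2}\frac{\langle g_i,v\rangle^2}{\Delta^4}\le\frac{C\sigma^2(m+L)\|v\|^2}{\Delta^4}+\frac nke^{-\rho^2/2\sigma^2}.$$

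*(v) For each $a$, $\ \sum_{j\notin V_a}\langle g_j,\gamma_a-\gamma_{z_j}\rangle^2/\Delta_{az_j}^2\le C\sigma^2N$.*

*Proof.* Both $Z$ and its projection $G$ are $\sigma$-subgaussian vectors in $\mathbb R^{N\times m}$. For a set $T$ of $t$ rows, take $1/4$-nets of sizes $9^t$ and $9^m$ in the two unit spheres. A union bound over the nets and over all $T$ gives, with probability $1-Ce^{-L}$,
$$\|Z_T\|^2,\ \|G_T\|^2\le C\sigma^2\big(m+t\log(eN/t)+L\big)\quad\text{for all nonempty }T.\tag{5}$$

(i) In the nonspherical case take $\nu=0$ and use (5). In the spherical case take $\nu=\sigma^2(\sqrt m-4\sqrt N)_+^2$. Let $\Pi$ project onto the orthogonal complement of the centers, which has dimension at least $m-k$. Both $AA^T$ and $ZZ^T$ dominate $Z\Pi Z^T$. Proposition 2.2 with $x=\sqrt{2N}$ gives $Z\Pi Z^T\succeq\nu I$ and $\|Z\|\le\sigma(\sqrt m+3\sqrt N)$.

(ii) We have $\bar r_b-\bar r_a=Z^T(1_b/n_b-1_a/n_a)$, so $\|\bar r_b-\bar r_a\|^2=\nu\beta_{ab}+o(\Delta^2)$. With probability $1-e^{-N}$, all pairs satisfy
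$$|\langle\gamma_b-\gamma_a,\bar r_b-\bar r_a\rangle|\le C\sigma\Delta_{ab}\sqrt{N/n}=o(\Delta_{ab}^2).$$
This proves the first claim. The second follows from $\nu\beta_{ab}\le2\sigma^2m/n$. These estimates also show that all test vectors have length at most $1+o(1)$.

(iii) Fix a set $T$ of size $t$, and for each $i\in T$ fix which test vector $f_i$ is used. We claim that, outside an event of probability $e^{-x}$, the preceding estimates imply
$$\Big(\sum_{i\in T}\langle g_i,f_i\rangle^2\Big)^{1/2}\le(1+o(1))\sigma(\sqrt t+\sqrt{2x})+o(\rho)\sqrt t.$$
In the spherical case $G$ is independent of the centroids. Condition on them and apply Proposition 2.1 to $(\langle g_i,f_i/\|f_i\|\rangle)_{i\in T}$.

In the other case $\|Z\|^2=o(\Lambda)$ and $\rho=(1-o(1))\Delta/2$. Put $y_a=n_a^{-1}\sum_{j\in T\cap V_a}r_j$. Form $f_i^\circ$ from $f_i$ by replacing each $\bar r_a$ with $\bar r_a-y_a$. The $f_i^\circ$ are independent of $(r_j)_{j\in T}$, so Proposition 2.1 applies conditionally to $(\langle r_i,f_i^\circ/\|f_i^\circ\|\rangle)_{i\in T}$, with $0/0=0$. Since $\|y_a\|,\|\bar r_a\|\le\|Z\|/\sqrt n=o(\rho)$, we have $\|f_i^\circ\|\le1+o(1)$ and $\langle\bar r_{z_i},f_i\rangle=o(\rho)$. The claim now follows from
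$$\sum_{i\in T}\langle r_i,f_i-f_i^\circ\rangle^2\le\frac2{\Delta^2}\sum_a\|Zy_a\|^2\le\frac{2\|Z\|^4t}{n^2\Delta^2}=o(\rho^2)t.$$

Take $x=t\log(2e^2k^2N/t)+L$, and a union bound over $T$ and the choices of test vectors. Since $\sigma^2\log(2e^2k^2N/n)=o(\rho^2)$, every $T$ satisfies
$$\Big(\sum_{i\in T}\xi_i^2\Big)^{1/2}\le(1+o(1))\sigma\sqrt{2t\log_+(n/t)}+o(\rho)\sqrt t+C\sigma\sqrt L.\tag{6}$$
Apply this to $T=\{i:\xi_i>y+\zeta\rho\}$, and put $t_1=ne^{-y^2/2\sigma^2}$. Either $t\le C\sigma^2L/\rho^2$, or $\sigma\sqrt{2\log_+(n/t)}>y$ and hence $t\le t_1$. To bound the sum of squares, insert $t\log_+(n/t)\le ty^2/2\sigma^2+t_1$ into (6).

(iv) Let $T$ be the set in the sum, so that $\zeta^2t\le Q(v)\le\|G_T\|^2\|v\|^2/\Delta^4$. Use (5) and
$$t\log(eN/t)\le t\rho^2/\sigma^2+eNe^{-\rho^2/\sigma^2}.$$
For small $c$, the resulting multiple of $t$ is at most $Q(v)/2$ and can be absorbed. Finally, $kN/n\le e^{\rho^2/2\sigma^2}$ by (1).

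(v) Apply Proposition 2.1 with $x=2N$ for each $a$. □

From now on we work on this event. For a feasible $X$, let $\sum_{\rm off}$ denote the sum over ordered pairs with $z_i\ne z_j$. Put
$$p_i=\sum_{j:\,z_j\ne z_i}X_{ij}\in[0,1],\qquad p=\sum_ip_i,\qquad\tau=\operatorname{Tr}(PX),\qquad\|U\|_X^2=\operatorname{Tr}(U^TXU).$$
Controlling $\tau$ by the off-block mass $p$ is a standard step [Roy17, GV19].

**Lemma 3.4.** *Every feasible $X$ satisfies the following.*

*(a) $\tau=\sum_ip_i/n_{z_i}\le p/n$, and $\sum_ip_i^2/n_{\max}\le\|X-X_R\|_F^2\le2\tau$.*

*(b) $\|PU\|_X\le\|U\|\sqrt\tau$. If the rows of $U$ vanish outside $S$, then $\|U\|_X\le\|U\|_F(\sqrt\tau+\sqrt\delta)$.*

*(c) $\|PH\|_X^2\le5q_*R_0^2\tau$.*

*(d) For every $T\subseteq[N]$, $\ \sum_{\rm off}X_{ij}1_{\{i,j\in T\}}\le3|T|\tau$.*

*Proof.* The matrix $X$ is doubly stochastic, so $0\preceq X\preceq I$.

(a) We have $\tau=k-\langle X,X_R\rangle=\sum_ip_i/n_{z_i}$. The upper bound follows from $\operatorname{Tr}X^2\le k$. The entries of row $i$ of $X-X_R$ inside its diagonal block sum to $-p_i$, which gives the lower bound.

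(b) The matrix $PXP$ is positive semidefinite with trace $\tau$, which gives the first claim. For the second, write $U=PU+X_RU$ and note that $\|X_RU\|_F^2\le\delta\|U\|_F^2$.

(c) Part (b) gives the bound $qR_0^2\tau$. Alternatively, the diagonal blocks of $X$ contribute at most $\max_a\|H_{V_a}\|^2\tau\le n_{\max}R_0^2\tau$. The rows of $PH$ have length at most $2R_0$, so the other blocks contribute at most $4R_0^2p\le4n_{\max}R_0^2\tau$.

(d) Put $f=P1_T$ and $\lambda_a=|T\cap V_a|/n_a$. Then $1_{\{i,j\in T\}}\le f_if_j+\lambda_{z_i}+\lambda_{z_j}$. The diagonal blocks of $X$ are positive semidefinite, so $\sum_{\rm off}X_{ij}f_if_j\le f^TXf\le|T|\tau$. The other terms sum to $2\sum_ip_i\lambda_{z_i}\le2|T|\tau$. □

By (d), little of the off-block mass can join two atypical points. The next lemma uses this to give each point almost the whole margin, which is what produces sharp exponents. For $u\ge0$ let
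$$\psi(u)=\min_{1\le x\le K}\{(1-\zeta)x^2-(1+\zeta)xu\}.$$
This function is decreasing, and
$$-2u\min\{u,K\}\le\psi(u)\le1-u,\qquad\psi(u)\ge1-u-2\zeta\ \text{ for }u\le1.$$

**Lemma 3.5.** *Let $0\le\lambda\le1$ and $u_1,\dots,u_N\ge0$. Suppose that $T=\{i:u_i>3\zeta\}$ has at most $\zeta n/30$ elements. Put $w_i=1+u_i\min\{u_i,K\}$ if $u_i>1-\lambda-6\zeta$, and $w_i=0$ otherwise. Then every feasible $X$ satisfies*
$$\sum_{\rm off}X_{ij}\psi(u_i+u_j)\ge\lambda p-16\sum_ip_iw_i.$$

*Proof.* We check that
$$\psi(u_i+u_j)\ge\lambda+\zeta-8(w_i+w_j)-10\cdot1_{\{i,j\in T\}}.$$
Assume $u_i\ge u_j$. If $w_i>0$, then $\psi(u_i+u_j)\ge\psi(2u_i)\ge8-8w_i$. If $w_i=0$ and $j\notin T$, then $u_i+u_j\le1-\lambda-3\zeta$. If $w_i=0$ and $j\in T$, then $i\in T$ and $\psi(u_i+u_j)\ge\psi(2)\ge-8$.

Sum against $X_{ij}$ and use Lemma 3.4(d), together with $30|T|\tau\le\zeta p$. □

We now expand the objective. Put
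$$s_{ib}=2\langle g_i,\tilde\gamma_b-\tilde\gamma_{z_i}\rangle,\qquad s'_{ib}=2\langle h_i,\tilde\gamma_b-\tilde\gamma_{z_i}\rangle,\qquad J_0=\|G+H\|_F^2.$$
For $i\in V_a$ and $j\in V_b$, let $B_{ij}=d_{ab}-s_{ib}-s'_{ib}-s_{ja}-s'_{ja}$. This vanishes when $a=b$. Expanding $D'_{ij}$ and using $X1=1$ and $\frac12\sum_{i,j} X_{ij}\beta_{z_iz_j}=\tau$, we obtain
$$J(X)=J_0+\frac12\sum_{\rm off}X_{ij}B_{ij}+\nu\tau-\|G+H\|_X^2,\qquad J(X_R)=J_0-\|X_RH\|_F^2.\tag{7}$$
The definition of $\xi_i$ and Lemma 3.3(ii) give, for $i\in V_a$,
$$|s_{ib}|\le\Delta\Delta_{ab}\,\xi_i/\rho,\qquad|s'_{ib}|\le(1+\zeta)\Delta\Delta_{ab}\|h_i\|/\rho.\tag{8}$$

After corruption, $X_R$ may be a poor matrix to compare against. The last lemma supplies better ones.

**Lemma 3.6.** *Let $\omega_{ib}\ge0$ satisfy $\sum_b\omega_{ib}=1$ and $M:=\sum_i(1-\omega_{iz_i})\le n/2$. Put*
$$n_b'=\sum_i\omega_{ib},\qquad X_\omega=\sum_b\frac{\omega_{\cdot b}\omega_{\cdot b}^T}{n_b'},\qquad\chi=\sum_{i,b}\frac{\omega_{ib}(1-\omega_{ib})}{n_b'}.$$
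*Then $X_\omega$ has trace $k-\chi$ and satisfies the other SDP constraints. For any vectors $v_1,\dots,v_k$,*
$$J(X_\omega)\le\sum_{i,b}\omega_{ib}\big(\|x_i'-\tilde\gamma_b-v_b\|^2-\nu\beta_{z_ib}\big)+\nu\chi+2\Omega\sqrt{2\nu M/n},\tag{9}$$
*where $\Omega^2=\sum_b\|\sum_i\omega_{ib}(h_i-v_b)\|^2/n_b'$. In particular, if $q\le n$,*
$$J(X_\omega)\le J_0+\sum_{i,b}\omega_{ib}(d_{z_ib}-s_{ib}-s_{ib}')+\nu\chi+\theta\Delta^2\sqrt{Mq}.\tag{10}$$

*Proof.* The claims about the constraints are immediate. The weighted variance identity gives
$$J(X_\omega)=\sum_{i,b}\omega_{ib}\|x_i'-\tilde\gamma_b-v_b\|^2-\sum_b\frac1{n_b'}\Big\|A^Tf_b+\sum_i\omega_{ib}(h_i-v_b)\Big\|^2,$$
where $f_b=\omega_{\cdot b}-(n_b'/n_b)1_b$. Expanding the squares shows that
$$\beta_\omega:=\sum_b\frac{\|f_b\|^2}{n_b'}=\sum_{i,b}\omega_{ib}\beta_{z_ib}-\chi\le\frac{2M}n.$$
Since $AA^T\succeq\nu I$, the subtracted sum is at least $(\sqrt{\nu\beta_\omega}-\Omega)_+^2\ge\nu\beta_\omega-2\Omega\sqrt{\nu\beta_\omega}$. This proves (9).

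For (10), take $v_b=0$ and use $\Omega\le qR_0\sqrt{2/n}$ and $2R_0\sqrt{q\nu}\le\theta\Lambda$. □

**Proof of Theorem 3.1.** Let $X$ be feasible. For part (a) we distinguish two cases.

*Case 1: $R_0\le2\rho$.* By (4), $\theta=o(1)$. Let $\bar H=X_RH$, with rows $\bar h_{z_i}$, and let $W=G+PH$. We have $\|\bar h_b\|\le\min\{1,\delta\}R_0$ and $\sum_b\|\bar h_b\|\le\delta R_0$. Together with (3), this gives
$$\|\bar h_b\|^2\le R_0\|\bar h_b\|=o(\rho^2),\qquad\sum_b\|\bar h_b\|^2\le\delta\min\{1,\delta\}R_0^2\le\delta\rho^2.\tag{11}$$
Since $\|\bar H\|_X\le\|\bar H\|_F$, equation (7) yields
$$J(X)-J(X_R)\ge\frac12\sum_{\rm off}X_{ij}B_{ij}-(\|W\|_X^2-\nu\tau)-2\operatorname{Tr}(W^TX\bar H).$$
We bound the three terms in turn.

Put $u_i=(\xi_i+\|h_i\|)/\rho$. By (8), $B_{ij}\ge\Delta^2\psi(u_i+u_j)$ off the diagonal blocks. Only $o(n)$ indices have $u_i>3\zeta$, by Lemma 3.3(iii) and because either $R_0\le\zeta\rho$ or $q=o(n)$. So Lemma 3.5 applies, and we take $\lambda=10\zeta$.

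By Lemma 3.4(b,c),
$$\|W\|_X^2-\nu\tau\le\big((\|G\|+\sqrt{5q_*}R_0)^2-\nu\big)\tau\le(5\theta+o(1))\Lambda\tau\le o(\Delta^2)p.$$

Let $w_i'=\max_b|\langle g_i,\bar h_b\rangle|/(\zeta\Delta^2)$ if this exceeds $1$, and $w_i'=0$ otherwise. The rows of $W$ sum to zero in each cluster. Hence (11) gives
$$2\operatorname{Tr}(W^TX\bar H)=2\sum_{\rm off}X_{ij}\langle W_i,\bar h_{z_j}-\bar h_{z_i}\rangle\le4\Delta^2\sum_ip_i(\zeta+o(1)+w_i').$$
With $\hat w_i=w_i+w_i'$, we conclude that
$$J(X)\ge J(X_R)+\frac{\Delta^2}2\Big(\zeta p-16\sum_ip_i\hat w_i\Big).\tag{12}$$

Next we claim that
$$\sum_i\hat w_i\le Cn\,\mathcal U,\qquad\text{and if }K\le2,\quad\sum_i\hat w_i^2\le Cn\,\mathcal U.\tag{13}$$
Lemma 3.3(iv) and (11) give $\sum_i w_i'\le\sum_i w_i'^2\le\zeta^{-2}\sum_bQ(\bar h_b)\le Cn\,\mathcal U$. For the $w_i$, it suffices to sum $1+\xi_i^2/\rho^2$ over the indices with $w_i>0$. Those with $\xi_i>(1-16\zeta)\rho$ are covered by Lemma 3.3(iii) and the first term of $\mathcal E_-$.

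Each remaining index contributes at most $2$, belongs to $S$, and has $\xi_i>(1-16\zeta)\rho-R_0$. There are at most $q$ of them. If $R_0\le(1-\eta)\rho$, Lemma 3.3(iii) also bounds their number by
$$C\big(ne^{-((1-\eta)\rho-R_0)^2/2\sigma^2}+\sigma^2L/\rho^2\big).$$
If $R_0>(1-\eta)\rho$, then $\delta=o(1)$ by (4), and the second term of $\mathcal E_-$ equals $q/n$. This proves (13).

For a minimizer, (12) and (13) give $p\le C\sum_i\hat w_i\le Cn\,\mathcal U$.

*Case 2: $R_0>2\rho$.* By (4), $\delta=o(1)$, so $q_*=q\le n\,\mathcal U$. A moved point may now gain a great deal by changing clusters. We isolate this gain and cancel it against a competitor. Put
$$\phi_i=\max_b(s_{ib}+s'_{ib}-d_{z_ib})\ge0\quad(i\in S),\qquad\Phi=\sum_{i\in S}\phi_i.$$
These are negative margins of the kind that appear in the duality gap of [CY26].

Call distinct clusters $a,b$ *near* if $\Delta_{ab}<5R_0\Delta/(\zeta\rho)$. Let $F_{ij}=2\langle g_j,\gamma_{z_i}-\gamma_{z_j}\rangle$ if $i\in S$ and $z_i,z_j$ are near, and let $F_{ij}=0$ otherwise. Then $F=FP$. By Lemma 3.3(v) and (3),
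$$\|F\|_F^2\le CqR_0^2\Delta^2\sigma^2N/\rho^2=o(\Lambda^2).$$

Put $u_i=\xi_i/\rho$ and $\Gamma=R_0^2+2R_0\sqrt{2\nu/n}$. Let $\phi_i^+=\phi_i+\Delta^2$ on $S$, and $\phi_i^+=0$ elsewhere. We claim that, for all $i\in V_a$ and $j\in V_b$,
$$B_{ij}-2\langle h_i,h_j\rangle\ge\Delta^2\psi(u_i+u_j)1_{\{a\ne b\}}-\phi_i^+-\phi_j^+-F_{ij}-F_{ji}-2\Gamma1_{\{i,j\in S\}}.\tag{14}$$
For $a=b$ this is clear. For $a\ne b$ there are three possibilities.

- The clusters are not near, or neither index lies in $S$. Then $s_{ib}'+s_{ja}'\le\zeta\Delta_{ab}^2/2$ by (8), so $B_{ij}\ge\Delta^2\psi(u_i+u_j)$.
- The clusters are near and exactly one index, say $i$, lies in $S$. The second family of test vectors gives $s_{ja}\le F_{ij}+\Delta^2u_j$. Thus $B_{ij}\ge-\phi_i-F_{ij}-\Delta^2u_j$, and we use $\psi(u)\le1-u$.
- The clusters are near and both indices lie in $S$. Bound $s_{ja}$ and $s_{ib}$ as in the previous item. With $t=\|h_i-h_j\|\le2R_0$ and $\ell_{ab}\le\sqrt{d_{ab}}+\sqrt{2\nu/n}$, the remaining terms satisfy
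$$d_{ab}-s'_{ib}-s'_{ja}-2\langle h_i,h_j\rangle\ge d_{ab}-2t\ell_{ab}+t^2-2R_0^2\ge(\sqrt{d_{ab}}-t)^2-2\Gamma.$$

This proves (14). Multiply it by $X_{ij}/2$, sum, and use (7):
$$J(X)\ge J_0-\Phi-q\Delta^2+\frac{\Delta^2}2\sum_{\rm off}X_{ij}\psi(u_i+u_j)-\mathcal R,$$
where
$$\mathcal R=\langle F,X\rangle+\Gamma\|1_S\|_X^2+2\|H\|_X\|G\|_X+\|G\|_X^2-\nu\tau.$$
Because $F=FP$, we have $\langle F,X\rangle=\operatorname{Tr}(F^TXP)\le\|F\|_X\sqrt\tau$. Also $q\Gamma\le qR_0^2+\sqrt{2\delta}\,\theta\Lambda$. Lemmas 3.3(i) and 3.4(b) therefore give
$$\begin{aligned}\mathcal R&\le\big(qR_0^2+2\sqrt qR_0\|G\|+o(\Lambda)\big)(\sqrt\tau+\sqrt\delta)^2\\&\le(\theta+o(1))\Lambda\big((1+\zeta)\tau+C\delta\big)\le\frac{\Delta^2}2\big((\theta+2\zeta)p+Cq\big).\end{aligned}$$
Apply Lemma 3.5 with $\lambda=\theta+3\zeta$, and put $\hat w_i=w_i$. We obtain
$$J(X)\ge J_0-\Phi+\frac{\Delta^2}2\Big(\zeta p-16\sum_ip_i\hat w_i-Cq\Big).\tag{15}$$
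The bounds (13) hold again, by Lemma 3.3(iii) with $y=(1-\theta-10\zeta)\rho\ge(1-\theta)(1-\eta)\rho$.

Now assign each $i\in S$ to a cluster attaining $\phi_i$, and keep all other labels. This assignment has $\chi=0$, so (10) gives $\min J\le J_0-\Phi+q\Delta^2$. Comparing with (15), the term $\Phi$ cancels. A minimizer therefore has $p\le C(q+\sum_i\hat w_i)\le Cn\,\mathcal U$.

In both cases Lemma 3.4(a) proves the bound in (a). The nonzero $\hat w_i$ are at least $1$, and $q$ is an integer. Hence $p=0$ when $n\,\mathcal U$ is below a small constant, which gives exact recovery.

*Part (b).* Put $u_i=\xi_i/\rho$. By (8), $s'_{ib}\le\zeta\Delta_{ab}^2/4+C\Delta^2\|h_i\|^2/\rho^2$. Off the diagonal blocks this gives
$$B_{ij}\ge\Delta^2\psi(u_i+u_j)-C\Delta^2(\|h_i\|^2+\|h_j\|^2)/\rho^2.$$
Since $\|G\|^2\le\sigma^2m+\Lambda=\Lambda\Delta^2/4\rho^2$, we also have
$$\|G+H\|_X^2-\nu\tau\le o(\Lambda)\tau+2\|G\|\|H\|_F\sqrt\tau+\|H\|_F^2\le2\zeta\Lambda\tau+C\Delta^2qR_0^2/\rho^2.$$
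Equation (7) and Lemma 3.5 with $\lambda=3\zeta$ yield
$$J(X)\ge J_0+\frac{\Delta^2}2\Big(\zeta p-16\sum_ip_iw_i-CqR_0^2/\rho^2\Big).\tag{16}$$
A minimizer has $J(X)\le J(X_R)\le J_0$. Lemmas 3.3(iii) and 3.4(a) finish the proof. □

**Proof of Theorem 3.2.** Choose a constant $L$ for which the event of Lemma 3.3 has probability at least $0.95$. Number the clusters so that $\Delta_{12}=\Delta$, and let $\hat e=(\tilde\gamma_2-\tilde\gamma_1)/\ell_{12}$. Since the sizes are equal, Lemma 3.3(ii) gives $2\ell_{12}=(1+o(1))\Delta^2/\rho$. We start with two observations.

*Points near the boundary.* Fix $y\ge0$ such that $ne^{-y^2/2\sigma^2}$ exceeds a large constant. With probability at least $0.95$,
$$\#\{i\in V_1:\langle g_i,\hat e\rangle\ge y-2\zeta\rho\}\ge\tfrac n4e^{-y^2/2\sigma^2}.\tag{17}$$
Indeed, given the centroids, these inner products are distributed as independent $\mathcal N(0,\sigma^2)$ variables minus their average. The average is at most $\zeta\rho$ with probability $1-o(1)$. Each variable exceeds $y-\zeta\rho$ with probability at least $\frac12e^{-y^2/2\sigma^2}$. This is clear for $y\le\zeta\rho$, and otherwise follows by integrating the density over $[y-\zeta\rho,y]$. Chebyshev's inequality gives (17).

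*The splitting corruption.* Suppose that $q\ge1$, $\delta=o(1)$ and $\theta\le2$. Choose $S\subset V_2$ of size $q$, put $Y=\sum_{i\in S}g_i$, and set $h_i=R_0Y/\|Y\|$ on $S$. Since $Y=A^T(1_S-\delta1_2)$, we have $\|Y\|^2\ge\nu q(1-\delta)$. Let $X_{\rm split}$ be the partition matrix, of trace $k+1$, in which $S$ is a separate cluster. Then
$$J(X_{\rm split})=J_0-\frac{\|Y\|^2}{q(1-\delta)}-2R_0\|Y\|-qR_0^2\le J_0-\nu-(\theta-o(1))\Lambda.\tag{18}$$
By (3), $qR_0/\rho=o(n)$. By Lemma 3.3(iii), $\sum_{i\in S}\xi_i/\rho=o(n)$. Since $K\le2$, (8) gives
$$\sum_{i\in S}\max_b|s'_{ib}|=o(\Lambda),\qquad\Phi=o(\Lambda).\tag{19}$$

*Part (a).* We construct a corruption for which every minimizer has
$$\sum_ip_i\hat w_i\ge cn\mathcal E_+.\tag{20}$$
It may use smaller values of $q$ and $R_0$, which preserves (2) and does not increase $\mathcal E_-$. Since $n\mathcal E_-\ge n\mathcal E_+\ge1$, we have $\mathcal U\le C\mathcal E_-$. Thus (20), (13), the Cauchy–Schwarz inequality and Lemma 3.4(a) give
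$$\|X_{D'}-X_R\|_F^2\ge\frac{(\sum_ip_i\hat w_i)^2}{n\sum_i\hat w_i^2}\ge c\,\frac{\mathcal E_+^2}{\mathcal E_-}.$$

Let $E_1,E_2,E_3$ be the three terms of $\mathcal E_+$. The definition of $\theta$ gives $E_3\le\delta\theta^2/16$. In particular $E_2=\delta\ge E_3$ if $R_0>2\rho$. Let $C_0\ge3$ be a large constant depending on $\eta$. The following three cases are exhaustive.

*I. $E_2\ge\mathcal E_+/C_0$: push points across the boundary.* Put
$$R'=\min\{R_0,(1+\eta)\rho\},\qquad y=(1+\eta)\rho-R',\qquad t=\lfloor nE_2/4\rfloor.$$
Move $t$ of the points in (17) by $R'\hat e$. Each then has $s_{i2}+s'_{i2}-d_{12}\ge\eta\Delta^2/2$. By (4) this corruption has load $o(1)$, so $J_0-J(X_R)=t^2R'^2/n=o(t\Delta^2)$. Assigning these points to cluster 2 in (10) gives $\min J\le J(X_R)-\eta t\Delta^2/4$. Now (12) proves (20).

*II. $E_2<\mathcal E_+/C_0$ and $E_3\ge\mathcal E_+/3$: pull centroids away from unmoved points.* This construction adapts one in [AV17]. Here $R_0\le2\rho$, so $\theta=o(1)$. Put
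$$q_0=\min\{q,\lfloor n/2\rfloor\},\quad k_0=\min\{\lfloor q/q_0\rfloor,\lfloor k/2\rfloor\},\quad v=\frac{q_0R_0}n,\quad t=\Big\lfloor\frac{v^2\sigma^2m}{49\Delta^4}\Big\rfloor.$$
Since $\delta\le k$, we have $k_0\asymp1+\delta$ and $k_0v^2\sigma^2m/\Delta^4\asymp nE_3$. The hypothesis on $n\mathcal E_+$ gives $t\ge1$. It follows that $k_0t\asymp nE_3$, $t=o(n)$ and $m\ge\rho^2/\sigma^2$.

Fix $k_0$ disjoint pairs $(a,b)$ of clusters. In each pair fix $T_a\subset V_a$ of size $t$, and put $Y_a=\sum_{i\in T_a}g_i$. This vector is $\mathcal N(0,\sigma^2t(1-t/n)I_m)$ and is independent of the centroids. With probability $1-Cke^{-c\rho^2/\sigma^2}=1-o(1)$, all pairs satisfy
$$\|Y_a\|\ge\tfrac12\sigma\sqrt{tm},\qquad\sum_{i\in T_a}s_{ib}\ge-t\Delta^2.$$

Move $q_0$ points of $V_a\setminus T_a$ by $-R_0Y_a/\|Y_a\|$. Apply (9) with the vectors $\bar h_1,\dots,\bar h_k$, reassigning each $T_a$ to its partner $b$. Here $\chi=0$, $M=k_0t$ and $\Omega^2=k_0t^2v^2/(n-t)$. Although $M$ may exceed $n/2$, the proof of (9) uses only $n_b'>0$, which holds. The last term of (9) is at most $4k_0(t/n)v\sigma\sqrt{tm}$. Therefore
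$$\begin{aligned}\min J-J(X_R)&\le\sum_{(a,b)}\Big(td_{ab}-\sum_{i\in T_a}s_{ib}-2v\|Y_a\|\Big)+o(1)k_0v\sigma\sqrt{tm}\\&\le k_0\big((5+o(1))t\Delta^2-(1-o(1))v\sigma\sqrt{tm}\big)\le-k_0t\Delta^2.\end{aligned}$$
Again (12) proves (20).

*III. $E_2<\mathcal E_+/C_0$ and $E_1\ge\mathcal E_+/3$: use distant points to shrink the margin.* This is a quantitative form of an effect in the necessary condition for exact recovery of [LLL+17].

Take $y=(1-\theta)(1+\eta)\rho\ge(1-\theta+\eta^2)\rho$. Let $T$ consist of $t=\lfloor nE_1/4\rfloor=o(n)$ points from (17). They satisfy
$$d_{12}-s_{i2}\le(\theta-\eta^2/2)\Delta^2.$$
Put $\mu=\eta^2/4$. If $\theta\le\mu$, move nothing. Reassigning $T$ to cluster 2 in (10) gives $\min J\le J(X_R)-\mu t\Delta^2$, and (12) proves (20).

If $\theta>\mu$, then $R_0>2\rho$ by (4), and $q=nE_2\le24t/C_0$. Use the splitting corruption. Let $\omega$ assign each $i\in S$ to a cluster attaining $\phi_i$. Give each $i\in T$ weight $1-\mu$ on cluster 1 and weight $\mu$ on cluster 2, and keep the other labels. Then $\chi\Lambda=(1+o(1))\mu(1-\mu)t\Delta^2$ and $\chi=o(1)$.

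The fractional assignments free an amount $\chi$ of trace, which we spend on splitting off $S$. The matrix
$$\bar X=\frac{X_\omega+\chi X_{\rm split}}{1+\chi}$$
has trace $k$ and is feasible. By (10), (18) and (19),
$$\begin{aligned}(1+\chi)\big(J(\bar X)-J_0+\Phi\big)&\le\mu t(\theta-2\mu)\Delta^2+\Delta^2\sqrt{2tq}-\chi(\theta-o(1))\Lambda\\&\le-(\mu^2-o(1))t\Delta^2+\Delta^2\sqrt{2tq}.\end{aligned}$$
Comparison with (15) gives $\sum_ip_i\hat w_i\ge ct-C\sqrt{tq}-Cq$ for every minimizer. For large $C_0$ this proves (20).

*Part (b).* Suppose first that $\delta\le\kappa$. Decrease $R_0$ until $\theta=1+\eta$, and use the splitting corruption. Let $X_{\rm merge}$ be the partition matrix, of trace $k-1$, that merges $V_1$ and $V_2$. Since $qR_0/\rho=o(n)$,
$$J(X_{\rm merge})\le J_0+\frac n2(\ell_{12}+\delta R_0)^2\le J_0+\nu+(1+o(1))\Lambda.$$
The average of $X_{\rm merge}$ and $X_{\rm split}$ is feasible. By (18),
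$$\min J\le J_0-(\eta/2-o(1))\Lambda.$$

On the other hand, (7) gives
$$J(X)-J_0=\Psi(X)-\sum_{i,j}X_{ij}s'_{iz_j}-\langle2HG^T+HH^T,X\rangle,$$
where $\Psi(X)$ is the value of the left side when $H=0$. By (16) with $q=0$ and Lemma 3.3(iii), $\Psi(X)\ge-o(\Lambda)$. The sum is $o(\Lambda)$ by (19). The matrix $2HG^T+HH^T$ has Frobenius norm at most $(\theta+o(1))\Lambda\le2\Lambda$. Its inner product with $X_R$ is $\delta qR_0^2=o(\Lambda)$. Hence
$$J(X)\ge J_0-o(\Lambda)-2\Lambda\|X-X_R\|_F,$$
and every minimizer has $\|X-X_R\|_F\ge\eta/5$.

If $\delta>\kappa$ and $n\ge1/\kappa$, replace $q$ by $\lfloor\kappa n\rfloor$. This multiplies the load by at least $\kappa/2$. The preceding argument then applies whenever $\theta\ge4/\kappa$. □

**Step 2: Denoising.** The bound on the off-block mass also controls the estimated centers, which are the subject of [Che16, Theorem 3.5].

**Theorem 3.7.** *Under the hypotheses and on the event of Theorem 3.1(a),*
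$$\frac1N\sum_i\|c_i'-\tilde\gamma_{z_i}\|^2\le\frac Ck\Big(\Delta_{\max}^2+\frac{\sigma^2m}n\Big)\mathcal U+3\epsilon_0\min\{1,\delta\}R_0^2.$$

*Proof.* Let $X=X_{D'}$. The vectors $c_i'-\tilde\gamma_{z_i}$ are the rows of
$$(X-I)X_RA+X(G+PH)+XX_RH.$$
By Jensen's inequality, the first summand has squared Frobenius norm at most $p\max_{a,b}\ell_{ab}^2$. Since $X^2\preceq X$, Lemma 3.4 bounds that of the second by
$$(2\|G\|^2+10q_*R_0^2)\tau\le C(\Delta^2+\sigma^2m/n)p.$$
That of the third is at most $\|X_RH\|_F^2\le q\min\{1,\delta\}R_0^2$. Combine these with $p\le Cn\,\mathcal U$ and $n/N\le1/k$. □

## 4 Conclusion and Future Research

An adversary with bounded moves can harm the Peng–Wei relaxation in three ways: by pushing points across a boundary, by pulling a centroid away from unmoved points, and by using distant points to shrink the margin. Under (1) and (2), the three corresponding terms bound the error, and each is necessary. When few points are moved, breakdown occurs at load $\theta=1$.

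Some questions remain. When a constant fraction of a cluster can be moved, we locate the breakdown load only up to a constant factor. Our lower bounds assume equal spherical clusters at comparable distances. For unequal sizes, one would like pairwise exponents like those proved without corruption in [CY26]. The lower bounds also concern the SDP matrix itself, and it is open whether rounding can remove the factor $(1-\theta)^2$ from the exponent.
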